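# Under strong selection, aspiration can act in reverse on regular graphs but not in well-mixed populations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the update rule of Kroumi (2020), an individual compares its payoff with an aspired level that depends on its strategy and, if dissatisfied, imitates a neighbor. To first order in the selection intensity, cooperation gains when defectors aspire to more or cooperators to less, and it is favored once the difference exceeds a crucial value. We study how far this conclusion extends. The monotonicity holds at every intensity in well-mixed populations and on cycles, and up to intensities of order $N^{-2}$ on every regular graph with $N$ nodes. Under strong selection it can fail completely. For every Prisoner's Dilemma with positive payoffs, suitable distributions of the aspired levels make the fixation probability of cooperation, on a regular graph with ten nodes, approximate any continuous curve as either mean level moves through a short interval. The favored strategy can therefore change arbitrarily many times. The fixation probability of defection can likewise follow any curve in the mean level of defectors on a family of graphs of degree 7, with parameters that do not depend on $N$. For a particular Prisoner's Dilemma on large complete bipartite graphs, a reversal occurs even with non-random aspired levels.

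**Keywords and phrases**: Fixation probability; Aspiration; Imitation; Strong selection; Monotonicity; Regular graphs

**Mathematics Subject Classification (2020)**: Primary 91A22; Secondary 60J27, 92D25

## 1. Introduction

In a finite population, the success of a strategy is usually measured by the probability that one mutant takes over. For games on graphs, most exact results about this probability are first-order expansions in the selection intensity (Ohtsuki *et al.* [1], Chen [2], Allen *et al.* [3]). Such expansions are most useful when their qualitative message survives at larger intensities. Wu *et al.* [4] showed that it need not: the ranking of strategies can change with the intensity.

One message is expected to be more robust. A type that is given an advantage in every configuration should fix more often. For the Moran process with constant fitness, Díaz *et al.* [5] proved this on every directed graph.

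Kroumi [6] reached a conclusion of this kind for a rule that combines aspiration and imitation. Cooperators and defectors have random aspired levels with means $\tilde\alpha_C$ and $\tilde\alpha_D$. Under weak selection, and by pair approximation for degree $k\ge3$, he found that the fixation probability of cooperation increases with $\tilde\alpha_D$ and decreases with $\tilde\alpha_C$, while that of defection does the opposite. With benefit $b$ and cost $c$, cooperation is favored in a large population if

$$\tilde\alpha_D-\tilde\alpha_C>3c-2b/k. \tag{1}$$

The right-hand side of (1) should change with the intensity, but the existence of a crucial value seems safe. Raising the aspired level of defectors makes every move from defection to cooperation more likely and leaves every opposite move unchanged.

In this paper, we prove the monotonicity at every intensity for the two structures solved exactly in [6], and at small intensity for every regular graph. We then construct regular graphs on which strong selection leaves no crucial value, and on which the response to a small change in aspiration can have any continuous shape.

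Non-monotone effects of an aspired level *common to both strategies* have been seen in simulations (Chen and Wang [7]; see also Liu *et al.* [8]). A common level accelerates moves in both directions, so no monotonicity is expected there. Closer in spirit is the work of Chalub and Souza [9] on frequency-dependent Wright–Fisher processes, where fixation can depend arbitrarily on the *initial number* of mutants. Here the initial state is a single mutant and the game is fixed. To our knowledge, no reversal of the effect of strategy-dependent aspiration was known. Our estimates use the method of cheapest paths, which goes back to Freidlin and Wentzell [10].

Section 2 recalls the model and Section 3 states the results. Section 4 applies them to the additive Prisoner's Dilemma, and Section 5 discusses their scope. The proofs are in Appendices A to D.

## 2. Model

Each of the $N$ nodes of a connected $k$-regular graph holds a cooperator ($C$) or a defector ($D$). An individual with $n$ cooperating neighbors has payoff

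$$\Pi_C(n)=\frac{nR+(k-n)S}{k}\qquad\text{or}\qquad \Pi_D(n)=\frac{nT+(k-n)P}{k}.$$

Its fitness is $f_X(n)=1+\delta\Pi_X(n)$, where $\delta>0$ is the selection intensity. All fitnesses are assumed positive.

At each step one individual is chosen uniformly. If its strategy is $X$, it keeps it with probability $g(\delta(\Pi_X-\alpha_X))$, where $g(z)=1/(1+e^{-z})$. Otherwise it copies a neighbor chosen proportionally to fitness. The aspired levels $\alpha_C$ and $\alpha_D$ are bounded random variables. They are averaged over at each update, as in the calculations of [6].

To move the means without changing the shapes of the distributions, we replace $\alpha_C$ by $\alpha_C+s$ and $\alpha_D$ by $\alpha_D+t$. A defector and a cooperator then imitate with respective probabilities

$$\lambda_n(t)=\mathbb E\big[1-g(\delta(\Pi_D(n)-\alpha_D-t))\big],\qquad \mu_n(s)=\mathbb E\big[1-g(\delta(\Pi_C(n)-\alpha_C-s))\big].$$

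Let $\rho_C(s,t)$ and $\rho_D(s,t)$ be the fixation probabilities of a uniformly placed cooperator and defector. The property found in [6] under weak selection is:

**(M)** *$\rho_C$ is nondecreasing in $t$ and nonincreasing in $s$, and $\rho_D$ is nonincreasing in $t$ and nondecreasing in $s$.*

We run the process in continuous time, each individual being chosen at rate 1. This does not change the fixation probabilities. Neither does multiplying all the $\lambda_n$ and $\mu_n$ by one constant.

## 3. Fixation probabilities

We write $K_{k,k}$ for the complete bipartite graph with two sides of $k$ nodes.

### 3.1. Case 1: where the monotonicity holds

**Conclusion 1.** *Property (M) holds for every game and all distributions of the aspired levels in each of the following cases:*

*(a) the graph is complete, a cycle, or $K_{3,3}$;*

*(b) the graph is any connected regular graph and $\delta\max(|R|,|S|,|T|,|P|)\le 1/(32N^2)$.*

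See Appendix A.

### 3.2. Case 2: an arbitrary response

**Conclusion 2.** *Let $R>S>0$, $T>P>0$, $k\ge4$ and $0<\tau<\min(R-S,T-P)/k$. Let $F$ and $G$ be continuous functions on $[0,\tau]$, with $F$ constant if $k=4$, and let $\eta>0$. There are bounded random variables $\alpha_C,\alpha_D$ and a number $\delta_0$ such that, on $K_{k,k}$,*

$$\big|\rho_C(s,t)-g(F(t)+G(s))\big|<\eta,\qquad \big|1-\rho_D(s,t)-g(F(t)+G(s))\big|<\eta$$

*for all $\delta\ge\delta_0$ and all $s,t\in[0,\tau]$.*

See Appendix B. Together with Conclusion 1, this shows that (M) holds on $K_{k,k}$ for all parameters if and only if $k\le3$.

The mechanism is as follows. One cooperator converts the whole opposite side, whose defectors are poor. The defectors on its own side then have many cooperating neighbors and are satisfied. They convert mainly during rare moments when the opposite side has few cooperators. Making poor defectors convert faster makes these moments rarer, which protects the rich defectors.

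### 3.3. Case 3: non-random aspired levels

A reversal does not need specially designed distributions.

**Conclusion 3.** *Let $k\ge100$ be even and $m=(k-6)/2$. On $K_{k,k}$, take $S,P>0$ and*

$$R=S+km,\qquad T=P+k(m+1),\qquad \alpha_D=P+2m+1,\qquad \alpha_C=S-\sigma .$$

*Then*

$$\lim_{\delta\to\infty}\rho_C=\begin{cases}1&\text{if } 0<\sigma<\frac{k-7}{k-5},\\[2pt] 0&\text{if } \frac{k-7}{k-5}<\sigma<1.\end{cases}$$

See Appendix C. For example, take $k=100$, the Prisoner's Dilemma $(T,R,P,S)=(4802,4701,2,1)$, and $\alpha_D=97$. As $\delta\to\infty$, the fixation probability of cooperation tends to 1 if $\alpha_C=1/2$. It tends to 0 if cooperators are made easier to satisfy, with $\alpha_C=1/100$.

### 3.4. Case 4: large populations of fixed degree

The pair approximation in [6] concerns $k\ll N$. For $M\ge5$, arrange $M$ copies of $K_{5,5}$ in a ring, and join each node to the corresponding node in the two adjacent copies. The resulting graph $H_M$ is vertex-transitive, with degree 7 and $N=10M$ nodes.

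**Conclusion 4.** *Let $R>S>0$, $T>P>0$ and $0<\tau<(T-P)/7$. Let $\Phi:[0,\tau]\to[0,1]$ be continuous and let $\eta>0$. There are bounded random variables $\alpha_C,\alpha_D$ and a number $\delta_0$ such that, on $H_M$,*

$$|\rho_D(0,t)-\Phi(t)|<\eta\qquad\text{for all } M\ge5,\ \delta\ge\delta_0,\ t\in[0,\tau].$$

See Appendix D. The failure of (M) therefore persists as $N\to\infty$ with the degree, the game, the distributions and the intensity all fixed.

## 4. Example: the additive Prisoner's Dilemma

Let $b>c>0$ and take

$$R=w+b-c,\qquad S=w-c,\qquad T=w+b,\qquad P=w .$$

The baseline $w>c$ keeps fitness positive at every intensity and does not affect (1). Conclusions 2 and 4 apply whatever the ratio $b/c$. Let $K$ be a large constant.

On $K_{5,5}$, choose $F(t)=-Kt$ and $G(s)=Ks$. Then $\rho_C$ is close to $g(-K(t-s))$. The outcome depends on the difference in aspired level, as in (1), but with the inequality reversed.

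Next choose $G=0$ and $F(t)=K\cos(r\pi t/\tau)$ for an integer $r\ge1$. As $t$ runs through $0,\tau/r,\dots,\tau$, the population alternates between $\rho_C>N^{-1}>\rho_D$ and $\rho_C<N^{-1}<\rho_D$. Hence neither test used in [6], $\rho_C>N^{-1}$ or $\rho_C>\rho_D$, has a crucial value.

On $H_M$, choose $\Phi(t)=t/\tau$. Making defectors more demanding then raises their fixation probability from below $\eta$ to above $1-\eta$, for every $M\ge5$.

Conclusion 2 also holds without a baseline, at any fixed $\delta<1/c$, provided that $b$ is large enough. In that version the aspired levels and their shifts are measured in units of $b$, and $\tau<1/k$. See the end of Appendix B.

## 5. Discussion

Under weak selection, aspiration acts in the same direction in well-mixed populations and on regular graphs. We have shown that this agreement does not extend to all intensities. In a well-mixed population, an additional cooperator always helps. On a graph, it can enrich the very defectors that must convert next. Without further assumptions on the distributions, the local response of the fixation probabilities to aspiration can then approximate any continuous curve.

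The constructions have limits. They need the product of intensity and payoff differences to be large, and the distributions in Conclusions 2 and 4 give very small probabilities to high aspired levels. Conclusion 3 avoids such distributions, but it uses a slightly non-additive game and a narrow range of $\alpha_C$. Conclusion 4 controls $\rho_D$ up to an additive error, so it does not reverse the comparison with $N^{-1}$ in large populations.

We do not know whether (M) can fail in degree 3, or whether the bound in Conclusion 1(b) can be replaced by a small constant independent of $N$.

## References

[1] H. Ohtsuki, C. Hauert, E. Lieberman, M. A. Nowak. A simple rule for the evolution of cooperation on graphs and social networks. *Nature* 441 (2006), 502–505.

[2] Y.-T. Chen. Sharp benefit-to-cost rules for the evolution of cooperation on regular graphs. *Ann. Appl. Probab.* 23 (2013), 637–664.

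[3] B. Allen, G. Lippner, Y.-T. Chen, B. Fotouhi, N. Momeni, S.-T. Yau, M. A. Nowak. Evolutionary dynamics on any population structure. *Nature* 544 (2017), 227–230.

[4] B. Wu, J. García, C. Hauert, A. Traulsen. Extrapolating weak selection in evolutionary games. *PLoS Comput. Biol.* 9 (2013), e1003381.

[5] J. Díaz, L. A. Goldberg, D. Richerby, M. Serna. Absorption time of the Moran process. *Random Structures Algorithms* 49 (2016), 137–159.

[6] D. Kroumi. Aspiration can promote cooperation in well-mixed populations as in regular graphs. arXiv:2005.03421 (2020).

[7] X. Chen, L. Wang. Promotion of cooperation induced by appropriate payoff aspirations in a small-world networked game. *Phys. Rev. E* 77 (2008), 017103.

[8] Y. Liu, X. Chen, L. Zhang, L. Wang, M. Perc. Win-stay-lose-learn promotes cooperation in the spatial prisoner's dilemma game. *PLoS ONE* 7 (2012), e30689.

[9] F. A. C. C. Chalub, M. O. Souza. On the stochastic evolution of finite populations. *J. Math. Biol.* 75 (2017), 1735–1774.

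[10] M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

## Appendix A: Proof of Conclusion 1

Let $\varphi(X)$ be the probability that cooperation fixes from configuration $X$. Suppose that, on the configurations reachable from a single mutant, no move adding a cooperator lowers $\varphi$ and no move removing one raises it. Increasing $t$ or decreasing $s$ speeds up the first kind of move or slows down the second. So $\varphi$ is a submartingale for the new chain, and the new fixation probability is at least $\varphi$. To prove (M), it is therefore enough to check this supposition for every $(s,t)$.

**(a)** On a complete graph, the number of cooperators is a birth–death chain. On a cycle, the cooperators form an arc whose length is a birth–death chain. In both cases $\varphi$ increases with the number of cooperators.

On $K_{3,3}$, a state is the unordered pair of the numbers of cooperators on the two sides. The state $(3,0)$ cannot be entered. The only reachable states with an odd number of cooperators are thus $(1,0)$, $(2,1)$ and $(3,2)$. Fixation from each of these must pass through the next, so $\varphi(1,0)\le\varphi(2,1)\le\varphi(3,2)$. At a state with two or four cooperators, $\varphi$ is an average of its values at the two adjacent odd states. The supposition follows.

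**(b)** Let $W$ be the largest absolute payoff and $h_X(\Pi)$ the probability of imitating at payoff $\Pi$. Since $|(\log(1-g))'|\le1$, the value $h_X(\Pi)$ is within a factor $e^{\delta W}$ of $h_X(0)$. A given neighbor is copied with probability within a factor $(1+\delta W)/(1-\delta W)\le e^{3\delta W}$ of $1/k$. Summing over the edges between $C$ and $D$, the odds that the next change adds a cooperator are within a factor $e^{8\delta W}$ of $r=h_D(0)/h_C(0)$.

For a walk with constant odds $r$ started at $j$, the log-odds of reaching $N$ before 0 are

$$\Lambda_j(r)=\log\sum_{0\le i<j}r^{-i}-\log\sum_{j\le i<N}r^{-i}.$$

The derivative of $\Lambda_j$ in $\log r$ lies in $[0,N]$. By comparison with the two extreme walks, the log-odds of $\varphi$ at a configuration with $j$ cooperators are within $8\delta WN\le1/(4N)$ of $\Lambda_j(r)$.

Passing from $\Lambda_j$ to $\Lambda_{j+1}$ moves the term $r^{-j}$ from the second sum to the first. This term is at least as large as all the earlier terms or all the later ones. Hence $\Lambda_{j+1}-\Lambda_j\ge\log(1+1/N)\ge1/(2N)$, and the supposition follows. ∎

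## Appendix B: Proof of Conclusion 2

Below, $\sim$, $\asymp$ and $\lesssim$ refer to $\varepsilon\to0$, and the letters $\kappa$ denote positive constants.

### B.1. Two lemmas

**Lemma 1.** *Let $\Pi_1<\dots<\Pi_k$ have gaps larger than $\tau$. Let $a_1,\dots,a_k:[0,\tau]\to(0,1)$ be continuous and nondecreasing, with $a_{n+1}(\tau)\le a_n(0)$. There is a bounded random variable $\alpha$ such that $\mathbb E[1-g(\delta(\Pi_n-\alpha-t))]\to a_n(t)$ as $\delta\to\infty$, uniformly in $n$ and $t$.*

*Proof.* Set $Q(\Pi_n-t)=a_n(t)$ on the disjoint intervals $[\Pi_n-\tau,\Pi_n]$. Extend $Q$ to a continuous nonincreasing function that equals 1 far to the left and 0 far to the right. Let $\mathbb P(\alpha>z)=Q(z)$. If $\xi$ has distribution function $g$, the expectation in the statement equals $\mathbb E\,Q(\Pi_n-t-\xi/\delta)$. The claim follows from the uniform continuity of $Q$. ∎

With positive payoffs, the rates therefore converge as $\delta\to\infty$ to those of a *limit model*, in which fitness equals payoff and the $\lambda_n(t)$ and $\mu_n(s)$ are any positive functions ordered as in Lemma 1. Values above 1 are allowed, since all of them can be divided by one constant. On a fixed graph, the fixation probabilities converge uniformly in $(s,t)$.

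Now consider a finite chain depending on $\varepsilon$, in which some states, including the absorbing ones, are *marked*. The *weight* of a move is its rate if it leaves a marked state, and its probability in the jump chain otherwise. Suppose that each weight is asymptotic to a positive constant times $\varepsilon^{e}$, and call $e$ the *cost* of the move. A move of cost 0 from an unmarked state is *free*.

For distinct marked states $X$ and $Y$, let $r(X,Y)$ be the sum, over all paths from $X$ to $Y$ with unmarked interior, of the products of the weights. The successive distinct marked states form a Markov chain with transition probabilities proportional to $r(X,\cdot)$.

**Lemma 2.** *If the free moves contain no cycle, then $r(X,Y)$ is asymptotic to the sum over the paths of least total cost. From an unmarked state, the chain reaches a marked state by free moves with probability $1-o(1)$.*

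*Proof.* If there are $\nu$ states, any $\nu$ consecutive moves from unmarked states include one of positive cost. So, for any fixed power of $\varepsilon$, there is an $n$ such that staying unmarked for $n$ moves has probability of smaller order than that power. There are only finitely many shorter paths. ∎

### B.2. The chain on $K_{k,k}$

Suppose that one side has $i$ cooperators and the other has $j$. The first side gains a cooperator at rate $(k-i)\lambda_jp_{ij}$ and loses one at rate $i\mu_j(1-p_{ij})$, where

$$p_{ij}=\frac{jf_C(i)}{jf_C(i)+(k-j)f_D(i)}. \tag{2}$$

Thus a gain has rate $\asymp\lambda_j$ if $i<k$ and $j>0$, and a loss has rate $\asymp\mu_j$ if $i>0$ and $j<k$. The other gains and losses are impossible. We write states as $(i,j)$ with $i\ge j$ and call $j$ the *row*.

Put $q=k-\frac54$ and $\beta=\frac{k-1}{k-2}$. In the limit model, take

$$\lambda_1=x,\quad\lambda_2=y\varepsilon^{5/4},\quad\lambda_n=\varepsilon^{q+\beta}\ (n\ge3),\qquad \mu_0=u\varepsilon,\quad\mu_1=v\varepsilon,\quad\mu_n=\varepsilon^{q}\ (n\ge2). \tag{3}$$

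All the estimates below are uniform for $(x,y,u,v)$ in compact subsets of $(0,\infty)^4$.

Mark $O=(0,0)$, $A=(k,1)$, $B=(k,2)$ and $Z=(k,k)$. The possible moves and their costs are as follows.

| State | Free moves | Other moves, with costs |
|---|---|---|
| $(1,0)$ | $(1,1)$ | $O$: $1$ |
| $(i,0)$, $i\ge2$ | $(i-1,0)$ | $(i,1)$: at least $\frac14$ |
| $(1,1)$ | $(2,1)$ | $(1,0)$: $1$ |
| $(i,1)$, $2\le i<k$ | $(i+1,1)$ | $(i-1,1)$: $1$; $(i,0)$: $q$; $(i,2)$: $\frac54$ if $i=2$, and $q+\beta$ otherwise |
| $A$ | | $(k-1,1)$: $1$; $B$: $q+\beta$ |
| $(i,2)$, $i<k$ | $(i+1,2)$ | any loss: $q-\frac54$; $(i,3)$ for $i\ge3$: $q+\beta-\frac54$ |
| $B$ | | $(k-1,2)$: $q$; $(k,3)$: $q+\beta$ |
| rows $3,\dots,k-1$ | any loss | any gain: $\beta$ |

The free moves contain no cycle, so Lemma 2 applies.

### B.3. Cheapest paths

*From $A$.* Consider the first exit from row 1. An exit to row 2 costs at least $k-\frac34$ in total, with equality only along $A,(k-1,1),\dots,(2,1),(2,2)$. An exit to row 0 costs at least $q+1=k-\frac14$, with equality only along $A,(k-1,1),(k-1,0)$. The exit through $(1,1)$ costs at least $k$.

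Free moves lead from $(2,2)$ to $B$, which gives the unique cheapest path to $B$. Free moves lead from $(k-1,0)$ to $(1,0)$, and the last step to $O$ costs 1. A path to $O$ that first exits to row 2 costs at least $(k-\frac34)+(q-\frac54)+1>q+2$. Therefore

$$r(A,B)\sim\kappa_1\,y\,(v/x)^{k-2}\,\varepsilon^{k-3/4},\qquad r(A,O)\sim\kappa_2\,\frac{uv}{x^2}\,\varepsilon^{k+3/4}.$$

A path to $Z$ must enter row 2 and later enter row 3 from a state other than $B$. The latter move costs $q+\beta-\frac54>\frac32$. So $r(A,Z)=o(\varepsilon^{k+3/4})$.

*From $B$.* Entering row 1 costs at least $2q-\frac54$, with equality only along $B,(k-1,2),(k-1,1)$. A free move then leads to $A$. Continuing instead to $O$, from any entry point $(i,1)$ with $i\ge2$, costs at least 3 more.

Reaching $Z$ costs at least $q+\beta$ to enter row 3 and $\beta$ for each of the $k-3$ further rows. The total is $q+k-1=2q+\frac14$, attained only along $B,(k,3),\dots,Z$. Therefore

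$$r(B,A)\sim\frac{\kappa_3}{y}\,\varepsilon^{2q-5/4},\qquad r(B,Z)\sim\kappa_4\,\varepsilon^{2q+1/4},\qquad r(B,O)=o(\varepsilon^{2q+1/4}).$$

So the next marked state after $B$ is $Z$ with probability $p_Z\sim(\kappa_4/\kappa_3)\,y\varepsilon^{3/2}$, and is $O$ with probability $p_O=o(\varepsilon^{3/2})$. It follows that

$$\frac{\varphi(A)}{1-\varphi(A)}=\frac{r(A,Z)+r(A,B)p_Z}{r(A,O)+r(A,B)p_O}\ \longrightarrow\ \kappa\,\frac{y^2}{x^{k-4}}\cdot\frac{v^{k-3}}{u}, \tag{4}$$

where $\kappa$ depends only on $k$ and the game.

Free moves lead from $(1,0)$ to $A$ and from $(k,k-1)$ to $B$. Also $\varphi(B)=\varphi(A)+o(1)$. Hence both $\rho_C$ and $1-\rho_D$ equal $\varphi(A)+o(1)$.

### B.4. Choice of the distributions

By uniform approximation, we may assume that $F$ and $G$ are polynomials. Each is then a difference of two continuous nondecreasing functions. So there are positive, continuous, nondecreasing functions $x(t),y(t),u(s),v(s)$ for which the limit in (4) equals $e^{F(t)+G(s)}$. For $k=4$ we take $x$ and $y$ constant.

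Multiplying $u$ by a large constant and $y$ by its square root preserves this limit and ensures $v(\tau)\le u(0)$. For small $\varepsilon$, the functions (3) are then ordered as Lemma 1 requires. Fix such an $\varepsilon$ for which the errors in B.3 are small enough, apply Lemma 1 to each strategy, and take $\delta$ large. ∎

For the last remark of Section 4, let $w=0$, fix $\delta<1/c$ and let $b\to\infty$. Then $\Pi_X(n)/b\to n/k$, so the proof of Lemma 1 applies in units of $b$, with $\delta b$ in place of $\delta$. Fitness enters (2) only through the ratios $f_C(i)/f_D(i)$, which have positive limits. The rest of the proof is unchanged.

## Appendix C: Proof of Conclusion 3

Let $0<\sigma<1$ and $\varepsilon=e^{-\delta}$. Then $\lambda_n\sim\varepsilon^{d_n}$ and $\mu_n\sim\varepsilon^{c_n}$, where

$$d_1=0,\qquad d_n=1+(n-2)(m+1)\quad(n\ge2),\qquad c_n=\sigma+nm.$$

The probabilities (2) converge to those of the limit model.

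### C.1. Rows 0 and 1

Mark $O$, $A$ and all the states in rows 2 and above. In rows 0 and 1 the free moves are those of B.2, so a single cooperator reaches $A$ with probability $1-o(1)$. From $(i,1)$, the move to $(i-1,1)$ costs $c_1$, the move to row 0 costs $c_i$, and the move to row 2 costs $d_i$, whenever these moves are possible. The move from $(1,0)$ to $O$ costs $\sigma$.

Since $m<c_1<m+1$, the cheapest path from $A$ to $O$ costs

$$E_0=\min_{1\le i<k}\big[(k-i)c_1+c_i\big]+\sigma=km+3\sigma,$$

and the cheapest path from $A$ to row 2 that avoids row 0 costs

$$E_2=\min_{2\le i\le k}\big[(k-i)c_1+d_i\big]=(k-2)(m+\sigma)+1.$$

A path to row 2 through row 0 costs at least $km+2\sigma+1>E_0$. Finally,

$$E_2-E_0=(k-5)\sigma-(k-7).$$

If this is positive, Lemma 2 gives $\rho_C\to0$. If it is negative, row 2 is reached with probability $1-o(1)$. It remains to show that cooperation then fixes with probability $1-o(1)$.

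### C.2. The other rows

For $n\ge2$ put $w_n=c_n-d_n=\sigma+k-5-n$. Start anywhere in a row $j$ with $2\le j<k$. Let $U$ and $V=1-U$ be the probabilities of leaving this row upwards and downwards. Let $T_i$ be the expected time spent at $(i,j)$ before leaving it, and put $V_i=T_i\varepsilon^{c_i}$. Then

$$U\asymp\sum_{j<i\le k}T_i\varepsilon^{d_i},\qquad V\asymp\sum_{j\le i<k}V_i .$$

The numbers of moves from $(i,j)$ to $(i+1,j)$ and back differ by at most one. Hence

$$T_i\varepsilon^{d_j}\lesssim T_{i+1}\varepsilon^{c_j}+1,\qquad T_{i+1}\varepsilon^{c_j}\lesssim T_i\varepsilon^{d_j}+1 .$$

Using $T_{i+1}\lesssim U\varepsilon^{-d_{i+1}}$ in the first inequality, we obtain, for $j\le i<k$,

$$V_i\lesssim\varepsilon^{w_j+w_i-m-1}U+\varepsilon^{w_j},\qquad V_{i+1}\lesssim\varepsilon^{m-w_j}V_i+\varepsilon^{m}. \tag{5}$$

When $w_j>0$, we write $\varepsilon^{w_j}=\varepsilon^{w_j}(U+V)$ and absorb the part in $V$. This gives $V/U\lesssim\varepsilon^{\gamma_j}$, with $\gamma_j$ as follows.

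* For $2\le j\le m+1$, use the first bound of (5) and $w_i>-4$. We may take $\gamma_j=m-4-j$. These exponents sum to $m(m-11)/2$.
* For $m+2\le j\le k-5$, we have $0<w_j<m$. The second bound of (5) gives $V\lesssim V_j+\varepsilon^m$. The first bound, with $i=j$, then gives $V/U\lesssim\varepsilon^{2w_j-m-1}$. We may take $\gamma_j=3m+1-2j$. These exponents sum to $-2m$.
* For $k-4\le j\le k-1$, we have $-4<w_j<0$, and every rate in the row is $O(\varepsilon^{c_j})$. The chain moves from $(j,j)$ to $(j+1,j)$ with probability $\gtrsim\varepsilon^4$. From any other state of the row it exits upwards with probability $\gtrsim\varepsilon^{d_k-c_j}$. We may take $\gamma_j=-(k-j)(m+1)-8$. These exponents sum to $-10m-42$.

The total is $m(m-35)/2-42$, which is positive since $m\ge47$. The exponents decrease within each of the first two ranges and are negative in the third, and $\gamma_2>0$. So every partial sum $\gamma_2+\dots+\gamma_l$ is positive.

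Let $o_j=O(\varepsilon^{\gamma_j})$ bound $V/U$ throughout row $j$, and put $\psi(j)=\sum_{l=j}^{k-1}o_2\cdots o_l$, with an empty product equal to 1. Then $\psi$ of the row, observed at its changes, is a supermartingale until row 1 or row $k$ is reached. From row 2, the probability of reaching row 1 before $Z$ is at most $\psi(2)/\psi(1)\le\psi(2)\to0$. ∎

## Appendix D: Proof of Conclusion 4

Call each copy of $K_{5,5}$ a *block*. Here it is convenient to index by the number $j$ of *defecting* neighbors, so put $\bar\lambda_j=\lambda_{7-j}$ and $\bar\mu_j=\mu_{7-j}$. In the limit model, take the following values.

| $j$ | $0$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|---|
| $\bar\lambda_j$ | $uh\varepsilon^7\zeta^2$ | $1$ | $1$ | $\varepsilon^{-12}$ | $y\varepsilon^{-13}$ | $\varepsilon^{-14}$ |
| $\bar\mu_j$ | | $\zeta$ | $1$ | $1$ | $\varepsilon^{-8}$ | $\Gamma$ |

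The number $h=h(\varepsilon)>0$ is defined in D.1, and $(u,y)$ lies in a compact subset of $(0,\infty)^2$. We will choose $\varepsilon$ small, then $\zeta$ small, then $\Gamma$ large. *Success* means that one side of some block consists of defectors only.

### D.1. One block

In this step we set $\bar\lambda_0=\bar\mu_1=0$ and place all the defectors in one block. They stay there, because an outside node has at most one neighbor in the block. Let $(i,j)$, with $i\ge j$, now count the defectors on its two sides. A side facing $n$ defectors gains one at rate $\asymp\bar\mu_n$ if $n\ge2$, and loses one, if it has any, at rate $\asymp\bar\lambda_n$ if $n\ge1$.

Start from $(2,1)$. Let $\theta$ be the probability of success before the defectors are reduced to one. Let $h$ be the probability of reaching $i=4$ before that happens. The number $h$ does not depend on $y$ or $u$.

The set $\{i=4\}$ is entered at $(4,2)$ or $(4,3)$. Mark $(4,0)$ and all states with $i\ne4$. From $(4,j)$ with $j\ge1$, the move to $(4,j-1)$ is free. Every other move has weight asymptotic to a constant times $\varepsilon^{e}/y$, where

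* $e=5$ for $(4,j)\to(4,j+1)$ with $j\le3$, and for $(4,4)\to(5,4)$;
* $e=1$ for $(4,3)\to(3,3)$;
* $e=13$ for $(4,1)\to(3,1)$, $(4,2)\to(3,2)$, $(4,2)\to(5,2)$ and $(4,3)\to(5,3)$.

The only move from $(4,0)$ is to $(4,1)$. After it, the cheapest path to $\{i=3\}$ is $(4,1),(4,2),(4,3),(3,3)$, whose weight is asymptotic to a constant times $\varepsilon^{11}/y^3$. The cheapest path to success is $(4,1),(4,2),(5,2)$, whose weight is asymptotic to a constant times $\varepsilon^{18}/y^2$.

From either entry point, $(4,0)$ is reached with probability $1-o(1)$, and an earlier success has probability $O(\varepsilon^{10})$. So each stay in $\{i=4\}$ ends in success with probability $\sim\kappa y\varepsilon^7$.

From any state with $i\le3$, the probability of entering $\{i=4\}$ is $o(1)$. Indeed, this can happen only from $(3,2)$ or $(3,3)$, with probability $O(\varepsilon^{12})$ per visit. Each visit leads to $(3,1)$ with probability $1-o(1)$. The pair $\{(3,0),(3,1)\}$ is then left towards $(2,1)$, followed by $(1,1)$ and $(1,0)$, with a positive probability independent of $\varepsilon$. So the expected number of visits is bounded. Repeated stays in $\{i=4\}$ are therefore negligible, and

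$$\theta\sim\kappa\,y\,h\,\varepsilon^7 . \tag{6}$$

Thus $\theta$ grows with $y$, although $y$ multiplies a rate at which defectors convert.

### D.2. A single defector

Fix $\varepsilon$, restore $\bar\lambda_0$ and $\bar\mu_1$, and let $\zeta\to0$. A *trial* starts with a single defector. It ends at extinction, at success, or on the return to a single defector.

The first move is extinction with probability $\sim\kappa'uh\varepsilon^7\zeta$. Otherwise there are two adjacent defectors. They have no common neighbor, so a third defector appears with probability $O(\zeta)$, and the three form a path. The probability that a trial produces such a path inside one block is $\sim\kappa''\zeta$. The constants $\kappa'$ and $\kappa''$ depend only on the game.

Associate with the path its block if it has no ring edge, the 4-cycle containing it if it has one, and the path itself if it has two. In each case this set induces a complete bipartite graph. Since $M\ge5$, no outside node has two neighbors in it. Without the moves governed by $\bar\lambda_0$ and $\bar\mu_1$, the defectors stay in this set and the trial ends in bounded expected time. So, once the path is formed, such a move occurs during the trial with probability $O(\zeta)$. Outside this event, success is possible only in the case of a block.

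A trial therefore ends in success with probability $\sim\kappa''\theta\zeta$ and in extinction with probability $\sim\kappa'uh\varepsilon^7\zeta$. By vertex-transitivity the trials are independent and identically distributed. Using (6), as $\zeta\to0$ and then $\varepsilon\to0$,

$$\mathbb P(\text{success before extinction})\longrightarrow\frac{\kappa_0y}{\kappa_0y+u}, \tag{7}$$

where $\kappa_0$ depends only on the game. The convergence is uniform in $M$, $\Gamma$ and $(u,y)$.

We also need (7) at finite $\delta$, uniformly in $M$. The exceptional event has probability $O(\zeta^2)$ per trial, and the expected number of trials is $O(1/\zeta)$. So there is a number $n_0$, independent of $M$, such that success or extinction occurs within $n_0$ moves with probability $1-O(\zeta)$. Once the distributions are fixed by Lemma 1, every rate is within a factor $1+o(1)$ of its limit as $\delta\to\infty$, uniformly in $M$, $t$ and the configuration. The same then holds for the probability of each path of at most $n_0$ moves. The probability in (7) thus changes by at most $O(\zeta)+o(1)$.

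### D.3. Success leads to fixation

We show that, after success, defection fixes with probability tending to 1 as $\Gamma\to\infty$, uniformly in $M$. We use only the following bounds. They hold in the limit model and for large $\delta$, with constants $a,L>0$ independent of $\Gamma$ and $M$.

* A defector converts at rate at most $L$.
* A cooperator with a defecting neighbor converts at rate at least $a$.
* A cooperator with at least five defecting neighbors converts at rate at least $a\Gamma$.

Give each node a Poisson clock of rate $L$, so that a defector can convert only when its clock rings. Call a block *full* if it contains only defectors.

A block with one side of defectors is full one time unit later with probability $1-o(1)$, whatever happens outside it. Indeed, with probability $1-o(1)$ its clock rings are more than $\Gamma^{-1/2}$ away from each other and from the two ends of the time interval. With probability $1-o(1)$, each such gap is long enough to fill the block. A single ring in a full block leaves one side intact.

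Let $\ell_n$ be the length of the longest run of consecutive full blocks, $n$ time units after success. Then $\ell_1\ge1$ with probability $1-o(1)$. Suppose that $1\le\ell_n<M$, and condition on the past.

Cooperation can enter the run only from its ends, one block after another. A drop $\ell_{n+1}\le\ell_n-d$ thus requires successive rings in $r=\lceil d/2\rceil$ consecutive blocks, starting from one end. Hence

$$\mathbb P(\ell_{n+1}\le\ell_n-d)\le 2(10L)^r/r!\,. \tag{8}$$

The same bound on the depth of penetration, together with the preceding estimate for the blocks near the ends, shows that the whole run is full at time $n+1$ with probability $1-o(1)$.

Now consider an end block of the run and its neighbor outside the run. If no clock rings in these two blocks, every node of the neighbor keeps a defecting neighbor. So the neighbor is full at time $n+1$ with probability at least $p=e^{-20L}(1-e^{-a})^{10}$. Hence $\mathbb P(\ell_{n+1}>\ell_n)\ge p-o(1)$.

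For any fixed $K>1$, it follows that

$$\mathbb E\,K^{\ell_n-\ell_{n+1}}\le1-(p-o(1))(1-K^{-1})+\sum_{d\ge1}K^d\,\mathbb P(\ell_{n+1}\le\ell_n-d).$$

By (8) and dominated convergence, the sum tends to 0, uniformly in $M$ and the configuration. For large $\Gamma$, therefore, $K^{-\ell_n}$ is a supermartingale until $\ell_n\in\{0,M\}$. This set is reached almost surely, and 0 is reached first with probability at most $1/K$. Since $\ell_n=M$ means that defection has fixed and $K$ is arbitrary, the claim follows.

### D.4. Choice of the distributions

Approximate $\Phi$ uniformly by $g(F)$, with $F$ a polynomial. Choose positive, continuous, nondecreasing functions $y(t)$ and $u(t)$ with $\kappa_0y/u=e^{F}$. Choose $\varepsilon$, $\zeta$ and $\Gamma$ in this order, so that the errors in D.2 and D.3 are small enough and the entries of the table are ordered as Lemma 1 requires. Apply Lemma 1 to the defectors, and to the cooperators with $\tau=0$. Finally take $\delta$ large. None of these choices depends on $M$. ∎
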